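# A One-Step Proof of the Sign-like Convergence Bound for Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) bound a weighted $\ell_1$-norm of the gradients along Adam's trajectory, under $(L_0,L_1,q)$-smoothness and $p$-affine variance. Their proof expands the momentum error over its whole history and estimates three sums separately. It then needs an extra hypothesis, their Condition 1, to turn squared gradient norms into first powers. We replace all of this with a one-step inequality: append the noise level to the momentum error as one more coordinate, and take the Euclidean norm. Jensen's inequality and the triangle inequality make this norm telescope. The complete proof takes about a page, loses nothing in the constants, and does not need Condition 1.

## 1 Introduction

Given stochastic gradients $g_t$, Adam [1] without bias correction iterates

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
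v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
x_{t+1}=x_t-\gamma\frac{m_t}{\sqrt{v_t}+\epsilon}.
\tag{1}
$$

After Reddi et al. [2] showed that Adam can fail to converge, guarantees were established under bounded gradients [3], and later under generalized smoothness and weaker noise models [4–6]. A recurring difficulty is that the numerator and denominator in (1) are correlated.

Peng et al. [7] avoid this difficulty by regarding the step as $\operatorname{Sign}(m_t)$ times a bounded random weight. What remains is to control the momentum error $m_t-\nabla F(x_t)$. As Cutkosky and Mehta [8] did for normalized SGD, they unroll this error into an initial term, a noise sum and a drift sum.

Unrolling is quick when the variance is bounded. When the variance grows with the gradient, it leaves the square root of a weighted sum of past squared gradient norms, whereas descent supplies only first powers. Peng et al. bridge this gap by assumption. Related analyses [9, 10] use martingale inequalities and larger batches. Table 1 compares these approaches.

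**Table 1.** Ways of bounding the first moment of the momentum error.

| Reference | Noise | Argument | Extra requirement |
|---|---|---|---|
| [8], normalized SGD | Bounded variance | Unrolling | None |
| [9, 10], normalized and sign methods | Gradient-dependent, heavy-tailed | Unrolling, martingale inequalities | Batch size grows with $\sigma_1$ |
| [7], Adam | $p$-affine variance | Unrolling, exchange of double sums | Condition 1 |
| **Theorem 3.1**, Adam | $p$-affine variance | **One telescoping step** | **None** |

This paper makes two contributions.

- We give a short, self-contained proof of the main theorem of [7]. It uses no unrolling, geometric series, double sums or estimates of sign-error probabilities.
- We remove Condition 1 from that theorem. Its constant $C_0$ is replaced by $1$, and two further error terms disappear.

## 2 Preliminary

### 2.1 Notation

The objective is $F(x)=\mathbb E_\zeta f(x;\zeta)$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for a coordinate, and $\circ$ for the coordinatewise product. Squares, roots, absolute values and quotients of vectors are also coordinatewise. For $z\in\mathbb R^d$ and $h\in\mathbb R$, the pair $(z,h)$ is a vector in $\mathbb R^{d+1}$. We abbreviate $G_t=\nabla F(x_t)$, and $\mathbb E_t$ is expectation conditional on the samples drawn before step $t$.

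### 2.2 Details of Adam

> **Algorithm 1 (Adam).** Fix $x_0$, $\gamma>0$, $\epsilon\ge0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Set $m_{-1}=v_{-1}=0$. For $t=0,\dots,T-1$, draw a fresh sample $\zeta_t$, set $g_t=\nabla f(x_t;\zeta_t)$, and apply (1), with $0/0=0$.

Bias correction is omitted, as in the analysis of [7]. The weights of the sign-like step, and the constant that bounds them, are

$$
u_t=\frac{|m_t|}{\sqrt{v_t}+\epsilon},\qquad
R=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.
$$

### 2.3 Assumptions and Conditions

We keep the labels of [7].

**Assumption A** [Lower bound]. *$F\ge F^*$ for some real $F^*$.*

**Assumption B.3** [$(L_0,L_1,q)$-smoothness]. *For some $L_0,L_1\ge0$ and $q\in[0,1]$, and all $x,y$,*
$$
\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|^q)\,\|y-x\|.
$$

**Assumption C.3** [$p$-affine variance]. *For some $\sigma_0,\sigma_1\ge0$ and $p\in[0,2]$, and all $t$,*
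$$
\mathbb E_tg_t=G_t,\qquad \mathbb E_t\|g_t-G_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^p.
$$

Throughout, put
$$
\Delta=F(x_0)-F^*,\qquad \hat L=L_0+(1-q)L_1,\qquad \hat\sigma=\sigma_0+\sigma_1\sqrt{1-p/2}.
$$

The theorem in [7] also assumes the following condition, which we state only for comparison.

**Condition 1.** *$\big(\frac1T\sum_{t<T}\|G_t\|^2\big)^{1/2}\le\frac{C_0}{T}\sum_{t<T}\|G_t\|$, where $C_0\ge1$.*

The next two conditions are used only in Corollary 3.3.

**Condition 2′.** *For some $\bar\nu>0$ and all $t,j$, $\ \mathbb E\big[u_t^{(j)}|G_t^{(j)}|\big]\ge\bar\nu\,\mathbb E|G_t^{(j)}|$.*

**Condition 3.** *For some $C_1\ge1$ and all $t$, $\ \|G_t\|_1\ge\sqrt d\,\|G_t\|/C_1$.*

Condition 2 of [7] asks that the coordinates of $u_t$ be i.i.d. The derivation of the rate there also takes $u_t^{(j)}$ to be independent of $|G_t^{(j)}|$, with mean at least $\bar\nu$. Those hypotheses imply Condition 2′.

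## 3 Main Result

**Theorem 3.1.** *Under Assumptions A, B.3 and C.3, Algorithm 1 satisfies, for every $T\ge1$,*

$$
\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\mathbb E\|u_t\circ G_t\|_1
-\left(2R\sqrt d\,\sigma_1\sqrt{p(1-\beta_1)}+\frac{2\gamma R^2d\,qL_1}{1-\beta_1}\right)\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|\\
&\qquad\le\frac{\Delta}{\gamma T}+\frac{2R\sqrt d\,\|G_0\|}{T(1-\beta_1)}+2R\sqrt d\sqrt{1-\beta_1}\,\hat\sigma+\frac{2\gamma R^2d\,\hat L}{1-\beta_1}.
\end{aligned}
\tag{2}
$$

Theorem 3.1 of [7] follows by weakening (2) in three ways: multiply the first term in the parentheses by $C_0\ge1$, add $\gamma R^2d\,qL_1/2$ inside the parentheses, and add $\gamma R^2d\hat L/(2T)$ on the right.

Two details of this comparison need comment.

- The theorem statement in [7] omits the factor $\sigma_1$ from $\hat\sigma$. This is a misprint: the factor appears in the last display of the proof there, and Appendix B.5 shows that it is needed.
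- The appendix of [7] starts from $m_0=0$, which inserts one idle step. Once (2) is multiplied by $T$, an idle step can only lower the left side and raise the right side. So that indexing is covered too.

To obtain rates, fix $C_2,C_3>0$, let $T\ge C_3^2$, and choose

$$
\gamma=\frac{C_2}{T^{3/4}\sqrt d},\qquad 1-\beta_1=\frac{C_3}{\sqrt T}.
\tag{3}
$$

Define
$$
K=2R\sigma_1\sqrt{pC_3}+\frac{2C_2R^2qL_1}{C_3},\qquad
M_T=\frac1{T^{1/4}}\left(\frac\Delta{C_2}+2\sqrt{C_3}R\hat\sigma+\frac{2C_2R^2\hat L}{C_3}\right)+\frac{2R\|G_0\|}{C_3\sqrt T}.
$$

**Corollary 3.2 (Weights bounded below).** *In the setting of Theorem 3.1 and (3), suppose that $u_t^{(j)}\ge\nu>0$ almost surely for all $t,j$. If $T\ge(2\sqrt dK/\nu)^4$, then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|_1\le\frac{2\sqrt d}{\nu}M_T.
$$

**Corollary 3.3 (Rate under Conditions 2′ and 3).** *In the setting of Theorem 3.1 and (3), suppose that Conditions 2′ and 3 hold and $T\ge(2C_1K/\bar\nu)^4$.*

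***Case 1: arbitrary constants.*** *We have*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|\le\frac{2C_1}{\bar\nu}M_T.
$$

***Case 2: tuned constants.*** *If $\Delta,\hat L,\hat\sigma>0$, the leading term of $M_T$ is smallest, for a given $R$, at*
$$
C_2=\frac{\Delta^{3/4}}{2^{1/4}R\hat\sigma^{1/2}\hat L^{1/4}},\qquad C_3=\frac{\sqrt{2\hat L\Delta}}{\hat\sigma}.
$$
*It then equals $R\,(512\,\hat\sigma^2\hat L\Delta/T)^{1/4}$.*

These constants come from substituting (3) into (2). The corollaries printed in [7] differ from that substitution in several places, such as an extra $d^{-1/2}$ on the $\Delta$ term and $C_3$ in place of $\sqrt{C_3}$. We do not claim those variants.

**Finding 1.** Condition 1 is unnecessary for every $p\in[0,2]$, and removing it requires no restriction on the learning rate or batch size.

**Finding 2.** Smoothness is used only between points at distance at most $\gamma R\sqrt d$, so a local form of Assumption B.3 suffices.

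**Finding 3.** The proof needs only that the step is bounded and that its coordinates have the signs of $m_t$. Corollary 3.2 therefore holds, with $R=\nu=1$, for signSGD with momentum (taking $\operatorname{Sign}(0)=1$). This uses one sample per step, whatever the value of $\sigma_1$.

## 4 Proof Sketch

This section explains the idea. Appendices B.1 and B.2 contain the complete proof. Write $\beta=\beta_1$, $\alpha=1-\beta$ and $e_t=m_t-G_t$.

A coordinate of the step can point uphill only if $|G_t^{(j)}|\le|e_t^{(j)}|$. The theorem thus reduces to a bound on $\sum_t\mathbb E\|e_t\|$.

There are two obvious candidates for a potential, and each has a defect. Applying the triangle inequality to $\|e_t\|$ loses the cancellation in the noise. Using $\|e_t\|^2$ keeps the cancellation but introduces squared gradient norms. We use

$$
P_t=\sqrt{\|e_t\|^2+h_t^2},
$$

where $h_t$ is $\sqrt\alpha$ times a bound on the current standard deviation of the noise. As a function of $e_t$, this is quadratic below the noise level and linear above it. Jensen's inequality gives

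$$
\mathbb E_t\big[\alpha\|e_t\|+\beta P_t\big]\le\big\|\big(\beta(m_{t-1}-G_t),\,h_t\big)\big\|.
$$

By the triangle inequality, the right side is at most $\beta P_{t-1}+\alpha h_t$ plus a multiple of $\|G_t-G_{t-1}\|$. Summing over $t$ cancels the potential and leaves only first powers of gradient norms.

## 5 Conclusion

The sign-like bound for Adam follows from a bounded step, a pathwise descent inequality and one telescoping norm. Placing the current noise level inside that norm handles initialization, noise and drift together, and makes Condition 1 unnecessary.

# Appendix

**Limitations.** Like the theorem it strengthens, Theorem 3.1 controls gradients weighted by $u_t$. The corollaries give an $O(T^{-1/4})$ rate when $R$ and $1/\nu$, or $R$ and $C_1/\bar\nu$, stay bounded as $T$ grows. Choosing $\beta_2=\beta_1$ gives $R=1$. The lower bounds on the weights remain hypotheses, as in [7], and may depend on $T$, $d$ and $\epsilon$.

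## A Related Work

**Convergence with weak assumptions.** The papers [4–6] bound unweighted gradient norms for Adam under generalized smoothness, which is a different conclusion from (2). Normalized momentum with gradient-dependent noise is studied in [11, 9], and sign methods in [10]. These three works use mini-batches. The results of [9, 10] also cover heavy tails, which we do not treat.

**Convergence of sign descent.** Bernstein et al. [12] estimate the probability of a wrong sign, and [7] does the same. We instead charge a wrong sign directly to the momentum error. That device is known from [13, 14] and parallels the descent lemma of [8]. Appendix A of [15] gives a sign-like derivation for AdamW in the case $L_1=\sigma_1=0$. The form of Theorem 3.1 and the parameter choices in the corollaries are due to [7]. Lemma B.1 is a standard bound that also appears there.

**Potential functions.** Telescoping the squared momentum error is a familiar technique, used for example in [16]. The function $\sqrt{\|z\|^2+h^2}$ is the classical pseudo-Huber smoothing of the norm. Our contribution is Lemma B.2, in which the smoothing parameter follows the gradient-dependent noise level. We know of no earlier statement of it.

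## B Theoretical Analysis

All sums run over $t=0,\dots,T-1$. Put $G_{-1}=0$ and

$$
\beta=\beta_1,\quad \alpha=1-\beta,\quad
\kappa=\sigma_1\sqrt{p\alpha/2},\quad \rho=\sqrt{1+\kappa^2},\quad
e_t=m_t-G_t,\quad h_t=\sqrt\alpha\,\hat\sigma+\kappa\|G_t\|.
$$

We use the weighted AM–GM inequality $a^r\le1-r+ra$ for $a\ge0$ and $r\in[0,1]$. With $a=\|G_t\|^2$ and $r=p/2$, it turns Assumption C.3 into

$$
\alpha\,\mathbb E_t\|g_t-G_t\|^2\le h_t^2.
\tag{4}
$$

### B.1 Useful Lemmas

**Lemma B.1.** *Coordinatewise, $|m_t|\le R\sqrt{v_t}$. Hence $\|u_t\|\le D:=R\sqrt d$.*

**Proof.** The claim holds at $t=-1$. By induction, Cauchy–Schwarz and the definition of $R$,
$$
|m_t|\le\beta R\sqrt{v_{t-1}}+\alpha|g_t|
\le\sqrt{\frac{\beta^2R^2}{\beta_2}+\frac{\alpha^2}{1-\beta_2}}\;\sqrt{v_t}=R\sqrt{v_t}.\qquad\square
$$

In particular, $x_0,\dots,x_T$ lie in a fixed ball, so all expectations below are finite.

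**Lemma B.2.** *Under Assumption C.3,*
$$
\sum_t\mathbb E\|e_t\|\le\sum_t\mathbb Eh_t+\frac{\beta\rho}{\alpha}\sum_t\mathbb E\|G_t-G_{t-1}\|.
$$

**Proof.** Let $P_t=\|(e_t,h_t)\|$. Since $e_t=\beta(m_{t-1}-G_t)+\alpha(g_t-G_t)$, unbiasedness and (4) give

$$
\mathbb E_t\|e_t\|^2\le\beta^2\|m_{t-1}-G_t\|^2+\alpha h_t^2.
\tag{5}
$$

The number $h_t$ is determined before $\zeta_t$ is drawn. Therefore

$$
\begin{aligned}
\mathbb E_t\big[\alpha\|e_t\|+\beta P_t\big]
&\overset{(i)}\le\sqrt{\mathbb E_t\|e_t\|^2+\beta h_t^2}
\;\overset{(ii)}\le\;\big\|\big(\beta(m_{t-1}-G_t),\,h_t\big)\big\|\\
&=\big\|\beta(e_{t-1},h_{t-1})+\alpha(0,h_t)+\beta(G_{t-1}-G_t,\;h_t-h_{t-1})\big\|\\
&\overset{(iii)}\le\beta P_{t-1}+\alpha h_t+\beta\rho\|G_t-G_{t-1}\|.
\end{aligned}
$$

Here $(i)$ is concavity of the square root and $(ii)$ is (5), both with $\alpha+\beta=1$. Step $(iii)$ is the triangle inequality together with $|h_t-h_{t-1}|\le\kappa\|G_t-G_{t-1}\|$.

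Take expectations and sum over $t$. The potential terms telescope, and they can be dropped because $P_{T-1}\ge\sqrt\alpha\,\hat\sigma=P_{-1}$. Dividing by $\alpha$ finishes the proof. $\square$

### B.2 Proof of Theorem 3.1

Write $x_{t+1}=x_t-\gamma w_t$, so that $|w_t|=u_t$ and $\|w_t\|\le D$. By Assumption B.3 and AM–GM, every $y$ on the segment $[x_t,x_{t+1}]$ satisfies

$$
\|\nabla F(y)-G_t\|\le\delta_t:=\gamma D\big(\hat L+qL_1\|G_t\|\big).
\tag{6}
$$

If $w_t^{(j)}G_t^{(j)}<0$, then $m_t^{(j)}$ and $G_t^{(j)}$ have opposite signs, so $|G_t^{(j)}|\le|e_t^{(j)}|$. Thus, on every sample path,

$$
\|u_t\circ G_t\|_1
\overset{(i)}\le\langle w_t,G_t\rangle+2D\|e_t\|
\overset{(ii)}\le\frac{F(x_t)-F(x_{t+1})}{\gamma}+D\delta_t+2D\|e_t\|,
\tag{7}
$$

where $(i)$ applies Cauchy–Schwarz to those coordinates, and $(ii)$ is the mean value theorem with (6).

Let $A=\sum_t\mathbb E\|u_t\circ G_t\|_1$ and $S=\sum_t\mathbb E\|G_t\|$. Sum (7), take expectations and apply Lemma B.2. By (6), $\sum_t\|G_t-G_{t-1}\|\le\|G_0\|+\sum_t\delta_t$. Since $\rho\ge1$ and $1+2\beta/\alpha\le2/\alpha$, we obtain

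$$
\frac A\rho\le\frac\Delta\gamma+2D\sum_t\mathbb Eh_t+\frac{2D}\alpha\Big(\|G_0\|+\sum_t\mathbb E\delta_t\Big).
\tag{8}
$$

Cauchy–Schwarz gives $A\le DS$, and $1-\rho^{-1}\le1-\rho^{-2}=\kappa^2/(1+\kappa^2)\le\kappa/2$. Hence $A-A/\rho\le\kappa DS/2$. Adding this to (8) and inserting the definitions of $h_t$ and $\delta_t$ yields

$$
A\le\frac\Delta\gamma+\frac{2D\|G_0\|}\alpha
+T\left(2D\sqrt\alpha\,\hat\sigma+\frac{2\gamma D^2\hat L}\alpha\right)
+\left(\frac52\kappa D+\frac{2\gamma D^2qL_1}\alpha\right)S.
$$

Finally, $\frac52\kappa\le2\sigma_1\sqrt{p\alpha}$. Dividing by $T$ gives (2). $\square$

### B.3 Proof of Corollary 3.2

With the parameters (3), inequality (2) reads

$$
A-\sqrt d\,KT^{-1/4}S\le\sqrt d\,TM_T.
\tag{9}
$$

Let $S_1=\sum_t\mathbb E\|G_t\|_1$. We have $A\ge\nu S_1$, $S\le S_1$ and $\sqrt dKT^{-1/4}\le\nu/2$. The left side of (9) is therefore at least $\nu S_1/2$. $\square$

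### B.4 Proof of Corollary 3.3

Conditions 2′ and 3 give $A\ge\bar\nu S_1\ge\bar\nu\sqrt d\,S/C_1$. Since $KT^{-1/4}\le\bar\nu/(2C_1)$, the left side of (9) is at least $\bar\nu\sqrt d\,S/(2C_1)$. This proves Case 1.

For Case 2, the leading coefficient of $M_T$ is the sum of the four numbers
$$
\frac\Delta{C_2},\qquad \sqrt{C_3}R\hat\sigma,\qquad \sqrt{C_3}R\hat\sigma,\qquad \frac{2C_2R^2\hat L}{C_3}.
$$
Their product is $2R^4\hat\sigma^2\hat L\Delta$. By AM–GM their sum is at least $R(512\,\hat\sigma^2\hat L\Delta)^{1/4}$. The stated $C_2,C_3$ make all four equal, so they attain this value. $\square$

### B.5 The Factor $\sigma_1$ in $\hat\sigma$

This example concerns only the misprint noted after Theorem 3.1. Let $d=1$ and $f(x;\zeta)=x^2/2+\sigma_1\zeta x$, with $\zeta$ uniform on $\{\pm1\}$. The assumptions hold with $F^*=p=q=\sigma_0=0$ and $L_0=L_1=1/2$. Condition 1 always holds with some $C_0\le\sqrt T$, and the value is immaterial because $p=0$.

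Take $\beta_1=0$, $\beta_2=3/4$, $\gamma=1$, $x_0=20$ and $T=100$, so that $R=2$. Without the factor $\sigma_1$ in $\hat\sigma$, the bound in [7] would say
$$
\frac1T\sum_t\mathbb E|u_tx_t|\le14.82\qquad\text{for every }\sigma_1.
$$

As $\sigma_1\to\infty$, on each of the finitely many sample paths, $w_t\to c_t\zeta_t$ with $c_t=(1-\beta_2^{t+1})^{-1/2}\ge1$. The limit of $x_t$ is $20-\sum_{k<t}c_k\zeta_k$, which has mean $20$. The left side therefore tends to a limit of at least $20$, so the factor cannot be omitted.
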